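\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{notat}{Notation}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{An Elementary Proof of the Entropic Duality for the Forward-Reverse Brascamp-Lieb Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Courtade, Cuff and Verd\'u showed that the forward-reverse Brascamp-Lieb inequality is equivalent to an inequality for relative entropies, minimized over couplings. Their theorem concerns finite reference measures on Polish spaces, bounded continuous functions and weakly continuous random transformations, with couplings defined on a compact space or on a locally compact product space. We give a short proof that uses no separation, minimax or convex duality theorem. The functional inequality is used to pick points one after another, and the required coupling is a weak limit of their empirical distributions. The construction is analyzed by expanding a square. The proof removes a feasibility hypothesis from the original theorem, needs no local compactness in the product case, and also gives the extension to convex functionals.
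\end{abstract}

\section{Introduction}
The Brascamp-Lieb inequality \cite{BL} and Barthe's reverse inequality \cite{Barthe} belong to a single family, introduced by Liu, Courtade, Cuff and Verd\'u \cite{LCCV,LCCVjournal}. Consider random transformations from an alphabet $\cX$ to alphabets $\cZ_1,\dots,\cZ_l$ and $\cY_1,\dots,\cY_m$, with conditional expectation operators $(S_i)$ and $(T_j)$. Fix reference measures $\nu_i$ on $\cZ_i$ and $\mu_j$ on $\cY_j$, positive numbers $(b_i)$, $(c_j)$, and a real number $d$. The \emph{forward-reverse Brascamp-Lieb inequality} is the assertion that, for positive functions $(g_i)$ and $(f_j)$,
\begin{align}
\sum_{i=1}^l b_iS_i\log g_i\le\sum_{j=1}^m c_jT_j\log f_j
\quad\Longrightarrow\quad
\prod_{i=1}^l\left(\int g_i\,{\rm d}\nu_i\right)^{b_i}
\le e^d\prod_{j=1}^m\left(\int f_j\,{\rm d}\mu_j\right)^{c_j}.
\label{e_intro_func}
\end{align}
The main theorem of \cite{LCCV} (Theorem~4 there) identifies \eqref{e_intro_func} with the assertion that, for all distributions $(P_{Z_i})$,
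\begin{align}
\inf_{P_X}\sum_{j=1}^m c_jD(P_{Y_j}\|\mu_j)\le d+\sum_{i=1}^l b_iD(P_{Z_i}\|\nu_i).
\label{e_intro_ent}
\end{align}
Here $P_X$ ranges over the input distributions that induce the given $(P_{Z_i})$, and $P_{Y_j}$ is the distribution that $P_X$ induces on $\cY_j$. The theorem assumes that $\cX$ is compact, that the reference measures are finite, and that the functions and random transformations are continuous (see Section~\ref{sec_dual}). It also makes a \emph{feasibility hypothesis}: the left side of \eqref{e_intro_ent} is finite whenever the right side is.

Passing from \eqref{e_intro_ent} to \eqref{e_intro_func} is easy; see also Lehec \cite{Lehec} for Barthe's inequality. The difficulty lies in the converse, where a coupling $P_X$ has to be produced from a hypothesis about functions. Earlier work deals with this as follows.
\begin{itemize}
\item For the forward inequality there is no coupling to choose, and the variational formula for the relative entropy suffices, as shown by Carlen and Cordero-Erausquin \cite{CCE}.
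\item For reverse inequalities on finite alphabets, one can use the KKT conditions at an optimal coupling \cite{LCCVisit}, or the method of types \cite{Kamath,BeigiNair}.
\item For the general statement, the only proof we know of is that of \cite{LCCV,LCCVjournal}. It derives a Fenchel-Rockafellar theorem for several functions from the Hahn-Banach theorem. It then introduces $m+2$ functionals on $C_b(\cX)$, verifies that they are well defined, convex and proper, and computes their conjugates. For a locally compact, $\sigma$-compact product space \cite[Theorem~5]{LCCV}, it must also exclude the elements of $C_b(\cX)^*$ that are not measures, by means of \cite[Lemma~1.25]{Villani}.
\end{itemize}

In this paper the coupling is constructed directly. We write the requirements on $P_X$ as $\int h\,{\rm d}P_X\le0$ for all $h$ in a convex set of test functions. By \eqref{e_intro_func}, each single test is passed, up to an arbitrarily small error, by a point mass. We then choose points $x_1,x_2,\dots$, each time using an average of the tests weighted by the amounts by which the previous points have failed them. A limit of the empirical distributions passes every test.

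The rule for choosing the points (Lemma~\ref{lem_greedy}) is not new. It is Blackwell's approachability strategy \cite{Blackwell} for the negative orthant, familiar from the regret matching of Hart and Mas-Colell \cite{HM}. Lehrer extended it to infinitely many coordinates \cite{Lehrer1} and used it to generate normal sequences \cite{Lehrer2}. In a related spirit, Korman, McCann and Seis \cite{KMS} obtained a duality theorem of optimal transport from a quadratic penalty. Our contribution is the reduction of the duality theorem to this rule, which we prove in full.

Section~\ref{sec_compact} proves \cite[Theorem~4]{LCCV} without the feasibility hypothesis. Section~\ref{sec_noncompact} does the same for \cite[Theorem~5]{LCCV}, on any finite product of Polish spaces. Section~\ref{sec_convex} treats the convex functionals of \cite[Theorem~6]{LCCV}. The Gaussian optimality results of \cite{LCCV}, developed further in \cite{CL}, are a separate matter and are not reproved here.

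\section{Dual Formulation via Empirical Distributions}\label{sec_dual}
All alphabets are nonempty Polish spaces, all measures are Borel, and logarithms are natural.

\begin{notat}
For an alphabet $\cW$, we write $C_b(\cW)$ for the bounded continuous real functions with the sup norm $\|\cdot\|$, and $\cP(\cW)$ for the probability measures with the weak topology. We put $\mu(f):=\int f\,{\rm d}\mu$, $a^+:=\max\{a,0\}$ and $\inf\emptyset:=+\infty$. The relative entropy $D(P\|\mu)$ is $P(\log\frac{{\rm d}P}{{\rm d}\mu})$ if $P\ll\mu$, and $+\infty$ otherwise.
\end{notat}

\begin{defn}[\cite{LCCV}]
A bounded linear map $T\colon C_b(\cW)\to C_b(\cX)$ is a \emph{conditional expectation operator} if for each $P\in\cP(\cX)$ there is $T^*P\in\cP(\cW)$ with $(T^*P)(v)=P(Tv)$ for all $v\in C_b(\cW)$.
\end{defn}
Taking $P$ to be a point mass shows that $T1=1$. We rely on two textbook facts.
\begin{itemize}
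\item \emph{The Donsker-Varadhan formula} \cite[Lemma~6.2.13]{DZ}. For $P\in\cP(\cW)$ and a nonzero finite measure $\mu$,
\begin{align}
D(P\|\mu)=\sup_{v\in C_b(\cW)}\{P(v)-\log\mu(e^v)\}
=\sup_{v\in C_b(\cW)\colon\mu(e^v)\le1}P(v).
\label{e_dv}
\end{align}
(The usual statement has $\mu(\cW)=1$ and extends by scaling. The second form follows by adding a constant to $v$.)
\item \emph{Weak compactness} \cite[Appendix~D]{DZ}. The space $\cP(\cW)$ is separable and metrizable, and a subset of it is relatively compact if and only if it is tight (Prokhorov's theorem). In particular, $\cP(\cW)$ is compact when $\cW$ is.
\end{itemize}

\subsection{Compact Input Alphabet}\label{sec_compact}
\begin{thm}\label{thm_main}
Let $l,m$ be positive integers and $d\in\mathbb{R}$. Suppose that
\begin{itemize}
\item $\cX$ is a compact metric space;
\item $S_i\colon C_b(\cZ_i)\to C_b(\cX)$, $1\le i\le l$, and $T_j\colon C_b(\cY_j)\to C_b(\cX)$, $1\le j\le m$, are conditional expectation operators;
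\item $\nu_i$ and $\mu_j$ are finite measures on the Polish spaces $\cZ_i$ and $\cY_j$, and $b_i,c_j\in(0,\infty)$.
\end{itemize}
Then 1) and 2) below are equivalent.
\begin{enumerate}
\item Whenever $u_i\in C_b(\cZ_i)$ and $v_j\in C_b(\cY_j)$ satisfy
\begin{align}
\sum_i b_iS_iu_i\le\sum_j c_jT_jv_j\quad\text{on }\cX,
\label{e_constraint}
\end{align}
they also satisfy\footnote{This is \eqref{e_intro_func} for $g_i=e^{u_i}$ and $f_j=e^{v_j}$, that is, for continuous functions bounded away from $0$ and $\infty$, as in \cite{LCCV}.}
\begin{align}
\sum_i b_i\log\nu_i(e^{u_i})\le d+\sum_j c_j\log\mu_j(e^{v_j}).
\label{e_func}
\end{align}
\item Whenever $P_{Z_i}\in\cP(\cZ_i)$ and $D(P_{Z_i}\|\nu_i)<\infty$ for all $i$,
\begin{align}
\inf_P\sum_j c_jD(T_j^*P\|\mu_j)\le d+\sum_i b_iD(P_{Z_i}\|\nu_i),
\label{e_ent}
\end{align}
where $P$ ranges over the \emph{couplings} of $(P_{Z_i})$, meaning the $P\in\cP(\cX)$ with $S_i^*P=P_{Z_i}$ for all $i$.
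\end{enumerate}
\end{thm}

The coupling will come from the following lemma, which involves no topology.

\begin{lem}[after Blackwell \cite{Blackwell} and Lehrer \cite{Lehrer1}]\label{lem_greedy}
Let $\cH$ be a convex set of bounded functions on $\cX$ such that $\inf_{\cX}h\le0$ for every $h\in\cH$. Given $h_1,h_2,\dots\in\cH$, there are $x_1,x_2,\dots\in\cX$ whose empirical distributions $P_n:=\frac1n\sum_{t=1}^n\delta_{x_t}$ satisfy
\begin{align}
\limsup_{n\to\infty}P_n(h_k)\le0\quad\text{for every }k.
\label{e_limsup}
\end{align}
\end{lem}
\begin{proof}
Fix $w_k>0$ with $\sum_kw_k\|h_k\|^2\le1$. As the points are chosen, put
\begin{align}
s_k(n):=\Big(\sum_{t=k}^nh_k(x_t)\Big)^+,\qquad V(n):=\sum_kw_ks_k(n)^2,
\end{align}
so that $s_k(n)=0$ for $k>n$, and $V(0)=0$. Given $x_1,\dots,x_{n-1}$, the finite sum $\varphi_n:=\sum_kw_ks_k(n-1)h_k$ is a nonnegative multiple of a member of $\cH$. Hence we can choose $x_n$ with $\varphi_n(x_n)\le\frac12$. Since $(s+a)^+\le|s^++a|$ for real $s$ and $a$,
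\begin{align}
V(n)\le\sum_kw_k\big(s_k(n-1)+h_k(x_n)\big)^2\le V(n-1)+2\varphi_n(x_n)+1\le V(n-1)+2.
\end{align}
Thus $V(n)\le2n$, and $nP_n(h_k)\le k\|h_k\|+s_k(n)\le k\|h_k\|+\sqrt{2n/w_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We may assume that all the reference measures are nonzero.\footnote{If some $\nu_i=0$, then 1) is trivial and 2) is vacuous. If no $\nu_i$ is zero but some $\mu_j$ is, then 1) fails for the zero functions and 2) fails for $P_{Z_i}=\nu_i/\nu_i(\cZ_i)$.}

\medskip\noindent\textbf{1)$\Rightarrow$2)}
Fix $(P_{Z_i})$ as in 2), let $R\in\mathbb{R}$ be the right side of \eqref{e_ent}, and define the set of tests
\begin{align}
\cH:=\Big\{\sum_jc_jT_jv_j-\sum_ib_iS_iu_i-R\ \colon\ \mu_j(e^{v_j})\le1,\ P_{Z_i}(u_i)=0\text{ for all }i,j\Big\},
\label{e_tests}
\end{align}
where $u_i\in C_b(\cZ_i)$ and $v_j\in C_b(\cY_j)$. It is nonempty, and it is convex because the exponential is convex.

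\smallskip
\emph{Step 1: each $h\in\cH$ has $\delta:=\inf_{\cX}h\le0$.}
Write $h$ as in \eqref{e_tests}. Then \eqref{e_constraint} holds with $u_1+(R+\delta)/b_1$ in place of $u_1$, so \eqref{e_func} gives
\begin{align}
R+\delta\le d-\sum_ib_i\log\nu_i(e^{u_i})\le d+\sum_ib_iD(P_{Z_i}\|\nu_i)=R.
\end{align}
The first inequality uses $\mu_j(e^{v_j})\le1$, and the second uses \eqref{e_dv} and $P_{Z_i}(u_i)=0$.

\smallskip
\emph{Step 2: some $P\in\cP(\cX)$ has $P(h)\le0$ for all $h\in\cH$.}
As $\cX$ is a compact metric space, $C_b(\cX)$ is separable. Apply Lemma~\ref{lem_greedy} to a dense sequence $(h_k)$ in $\cH$, and let $P$ be the weak limit of a subsequence of $(P_n)$. Then $P(h_k)\le0$ for all $k$, and the claim follows by density.

\smallskip
\emph{Step 3: this $P$ proves \eqref{e_ent}.}
By \eqref{e_tests},
\begin{align}
h+tS_iu\in\cH\quad\text{whenever }h\in\cH,\ t\in\mathbb{R},\ u\in C_b(\cZ_i),\ P_{Z_i}(u)=0.
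\label{e_line}
\end{align}
Letting $t\to\pm\infty$ shows that $P(S_iu)=0$ for all such $u$. Since $S_i1=1$, this means that $S_i^*P=P_{Z_i}$. Finally, the tests with all $u_i=0$ give $\sum_jc_j(T_j^*P)(v_j)\le R$ whenever $\mu_j(e^{v_j})\le1$ for all $j$. By \eqref{e_dv}, taking the supremum over $(v_j)$ yields $\sum_jc_jD(T_j^*P\|\mu_j)\le R$.

\medskip\noindent\textbf{2)$\Rightarrow$1)}
Here we repeat the standard argument, as in \cite{LCCV}. Given \eqref{e_constraint}, let ${\rm d}P_{Z_i}:=e^{u_i}{\rm d}\nu_i/\nu_i(e^{u_i})$, so that $D(P_{Z_i}\|\nu_i)=P_{Z_i}(u_i)-\log\nu_i(e^{u_i})$ is finite. For every coupling $P$, \eqref{e_constraint} and \eqref{e_dv} give
\begin{align}
\sum_ib_i\big[\log\nu_i(e^{u_i})+D(P_{Z_i}\|\nu_i)\big]
&=\sum_ib_iP(S_iu_i)\le\sum_jc_jP(T_jv_j)\nonumber\\
&\le\sum_jc_j\big[\log\mu_j(e^{v_j})+D(T_j^*P\|\mu_j)\big].
\label{e_easy}
\end{align}
Taking the infimum over $P$ and using \eqref{e_ent}, we obtain \eqref{e_func}.
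\end{proof}

\begin{rem}
The proof does not assume that any coupling exists. The feasibility hypothesis, which \cite{LCCV} uses to show that its auxiliary functionals are well defined and proper, is thus a consequence of 1).
\end{rem}

\begin{rem}
For compact $\cX$, the conclusion of Step~2 is an instance of Fan's minimax theorem \cite{Fan}. Lemma~\ref{lem_greedy} supplies a direct proof of that instance. It also postpones the use of compactness until a single sequence $(P_n)$ has been built, which is what makes the next extension short.
\end{rem}

\subsection{Noncompact Input Alphabet}\label{sec_noncompact}
The tests force the marginals of $P_n$ to converge, and on a product space this already makes $(P_n)$ tight. We isolate the property that is needed.

\begin{defn}\label{defn_proper}
The family $(S_i)$ is \emph{proper} if every sequence $(P_n)$ in $\cP(\cX)$ such that $S_i^*P_n$ converges in $\cP(\cZ_i)$ for each $i$ has a weakly convergent subsequence.
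\end{defn}
Every family is proper when $\cX$ is compact.

\begin{thm}\label{thm_noncompact}
In Theorem~\ref{thm_main}, the compactness of $\cX$ can be replaced by the assumption that $\cX$ is Polish and $(S_i)$ is proper. This assumption holds if $\cX=\cZ_1\times\dots\times\cZ_l$ and $(S_iu)(z_1,\dots,z_l)=u(z_i)$, for arbitrary Polish spaces $\cZ_i$.
\end{thm}
\begin{proof}
Only Step~2 used compactness. We apply Lemma~\ref{lem_greedy} instead to the union of two countable subsets of $\cH$.
\begin{itemize}
\item As $\cP(\cX)$ has a countable base, the union of the open sets $\{Q\colon Q(h)>0\}$, $h\in\cH$, is the union of those indexed by some countable $\cH_1\subseteq\cH$. So if $Q(h)\le0$ for all $h\in\cH_1$, the same holds for all $h\in\cH$.
\item The point $P_{Z_i}$ has a countable base of weak neighborhoods, each defined by finitely many functions. Centering these functions gives a countable $\cU_i\subseteq\{u\in C_b(\cZ_i)\colon P_{Z_i}(u)=0\}$ such that a sequence $(Q_n)$ in $\cP(\cZ_i)$ converges to $P_{Z_i}$ as soon as $Q_n(u)\to0$ for all $u\in\cU_i$. Fix $h_0\in\cH$ and let
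\begin{align}
\cH_2:=\{h_0+tS_iu\colon t\in\mathbb{Z},\ u\in\cU_i,\ 1\le i\le l\},
\end{align}
which lies in $\cH$ by \eqref{e_line}.
\end{itemize}
For $u\in\cU_i$, \eqref{e_limsup} gives $\limsup_n tP_n(S_iu)\le\|h_0\|$ for every integer $t$, whence $P_n(S_iu)\to0$. Thus $S_i^*P_n\to P_{Z_i}$ for each $i$, and by properness a subsequence of $(P_n)$ has a weak limit $P$. It satisfies $P(h)\le0$ for $h\in\cH_1$, hence for all $h\in\cH$. This completes Step~2.

In the product case, suppose that the marginals of $P_n$ converge, and let $\epsilon>0$. By Prokhorov's theorem there are compact $K_i\subseteq\cZ_i$ with $(S_i^*P_n)(K_i)\ge1-\epsilon/l$ for all $n$. Then $P_n(K_1\times\dots\times K_l)\ge1-\epsilon$ for all $n$. So $(P_n)$ is tight and has a convergent subsequence.
\end{proof}

\begin{rem}
Properness cannot simply be omitted, even for locally compact $\cX$ and under the feasibility hypothesis. Take $l=m=b_1=c_1=1$, $d=0$, $\cX=\{0,1,2,\dots\}$, $\cZ_1=[0,1]$ and $\cY_1=\{0,1\}$. Let $\nu_1=\delta_0$, let $\mu_1$ be the uniform distribution, and set
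\begin{align}
(S_1u)(0)=u(0),\quad (T_1v)(0)=v(0),\qquad (S_1u)(n)=u(1/n),\quad (T_1v)(n)=v(1)\quad(n\ge1).
\end{align}
By continuity of $u$, \eqref{e_constraint} forces $u(0)\le\min\{v(0),v(1)\}$, so 1) holds. The only admissible $P_{Z_1}$ is $\delta_0$, and its only coupling is $\delta_0$. Hence \eqref{e_ent} reads $\log2\le0$, and 2) fails.
\end{rem}

\subsection{Convex Functionals Other than the Relative Entropy}\label{sec_convex}
For $\Lambda\colon C_b(\cW)\to(-\infty,+\infty]$ not identically $+\infty$, and $Q\in\cP(\cW)$, let
\begin{align}
\Lambda^*(Q):=\sup_{u\in C_b(\cW)}\{Q(u)-\Lambda(u)\}\in(-\infty,+\infty].
\end{align}
The next result is the duality of \cite[Theorem~6]{LCCV}, with couplings understood to be probability measures. Condition \eqref{e_rep} is the property of $\Lambda_i$ on which the argument in \cite{LCCV} also rests.

\begin{thm}\label{thm_convex}
Suppose that
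\begin{itemize}
\item $S_i\colon C_b(\cZ_i)\to C_b(\cX)$, $1\le i\le l$, and $T_j\colon C_b(\cY_j)\to C_b(\cX)$, $1\le j\le m$, are conditional expectation operators, and $(S_i)$ is proper;
\item $\Theta_j\colon C_b(\cY_j)\to(-\infty,+\infty]$ is convex and not identically $+\infty$;
\item $\Lambda_i\colon C_b(\cZ_i)\to(-\infty,+\infty]$ is not identically $+\infty$, and
\begin{align}
\Lambda_i(u)=\sup_{Q\in\cP(\cZ_i)}\{Q(u)-\Lambda_i^*(Q)\},\qquad u\in C_b(\cZ_i).
\label{e_rep}
\end{align}
\end{itemize}
Then 1) and 2) below are equivalent.
\begin{enumerate}
\item Whenever $u_i\in C_b(\cZ_i)$ and $v_j\in C_b(\cY_j)$ satisfy $\sum_iS_iu_i\le\sum_jT_jv_j$, we have $\sum_i\Lambda_i(u_i)\le\sum_j\Theta_j(v_j)$.
\item Whenever $P_{Z_i}\in\cP(\cZ_i)$ and $\Lambda_i^*(P_{Z_i})<\infty$ for all $i$, we have $\inf_P\sum_j\Theta_j^*(T_j^*P)\le\sum_i\Lambda_i^*(P_{Z_i})$, where $P$ ranges over the couplings of $(P_{Z_i})$.
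\end{enumerate}
\end{thm}
\begin{proof}
\textbf{1)$\Rightarrow$2)}
Put $R:=\sum_i\Lambda_i^*(P_{Z_i})$ and
\begin{align}
\cH:=\Big\{\sum_j(T_jv_j-r_j)-\sum_iS_iu_i-R\ \colon\ \Theta_j(v_j)\le r_j<\infty,\ P_{Z_i}(u_i)=0\text{ for all }i,j\Big\}.
\end{align}
This set is nonempty and convex, and it satisfies \eqref{e_line}. By \eqref{e_rep}, $\Lambda_1(u+a)=\Lambda_1(u)+a$ for constants $a$. If $h\in\cH$ has infimum $\delta$, then 1), applied with $u_1+R+\delta+\sum_jr_j$ in place of $u_1$, gives
\begin{align}
R+\delta\le\sum_j\big(\Theta_j(v_j)-r_j\big)-\sum_i\Lambda_i(u_i)\le\sum_i\Lambda_i^*(P_{Z_i})=R.
\end{align}
So $\delta\le0$. The construction in the proof of Theorem~\ref{thm_noncompact} uses no other property of $\cH$, and yields $P$ with $P(h)\le0$ for all $h\in\cH$. As in Step~3, $P$ is a coupling. Taking $u_i=0$ and $r_j=\Theta_j(v_j)<\infty$, and then the supremum over $(v_j)$, gives $\sum_j\Theta_j^*(T_j^*P)\le R$.

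\medskip\noindent\textbf{2)$\Rightarrow$1)}
Let $\sum_iS_iu_i\le\sum_jT_jv_j$, where we may assume that each $\Theta_j(v_j)$ is finite. For $(P_{Z_i})$ as in 2) and any coupling $P$,
\begin{align}
\sum_iP_{Z_i}(u_i)\le\sum_jP(T_jv_j)\le\sum_j\big[\Theta_j(v_j)+\Theta_j^*(T_j^*P)\big].
\end{align}
Taking the infimum over $P$ gives $\sum_i[P_{Z_i}(u_i)-\Lambda_i^*(P_{Z_i})]\le\sum_j\Theta_j(v_j)$. Now take the supremum over $(P_{Z_i})$ and use \eqref{e_rep}.
\end{proof}

\section{Discussion}
Each ingredient of the duality has one job in the proof above. The functional inequality finds a point for a single test, convexity lets one point serve a weighted average of tests, and weak compactness turns the points into a measure. The Donsker-Varadhan formula is common to this proof and to that of \cite{LCCV}. Lemma~\ref{lem_greedy} and the extraction of a subsequence take the place of the separation argument, the Fenchel-Rockafellar theorem, and the auxiliary functionals with their conjugates. Since the construction never leaves $\cP(\cX)$, there is no need to describe the dual of $C_b(\cX)$, which was the obstacle in the noncompact case.

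\end{document}
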